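# Certifying Generalized Linear Programming Value Functions from $m+n+1$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The *generalized value function* (GVF) of an $m\times n$ matrix sends an objective and a vector of constraint bounds to the optimal value of the resulting linear program (LP). It can have exponentially many pieces. We prove that $m+n+1$ examples nevertheless determine it. Any model that is concave in the objective and convex in the bounds, and has the right values and gradients on these examples, is exact on every instance whose solution lies within a prescribed radius. The examples are read directly from the matrix, and their number is optimal. Training errors transfer to all these instances with no dependence on model size or on an LP condition number.

We then determine how many examples are needed to teach an arbitrary convex function in this way. For the support function of a full-dimensional polytope, the answer is exactly the extension complexity plus one. We also obtain an unsupervised loss that certifies the worst-case error. Finally, we prove that $2(m+n)+1$ examples are necessary and sufficient for monotone networks that predict primal and dual solutions.

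## 1 Introduction

A learned *value function* stands in for an LP inside a larger problem, such as a two-stage mixed-integer program. The outer solver then searches over the model's inputs and is drawn to any place where the model is too optimistic. Accuracy on typical inputs is therefore not enough.

Anh-Nguyen, Huchette and Tjandraatmadja [2] proposed learning the optimal value as a joint function of the objective and the bounds. They regard this as harder than learning with a fixed objective, but argue that different objectives share structure that a learner can exploit. Their recovery theorem uses a finite training set, which is exponentially large in general and is paired with a particular architecture. They close with two problems: the two terms of their loss are hard to balance, and a valid lower bound at unseen objectives may need exponentially many constraints. This leads to two questions:

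- How many examples force a structured model to be correct on all the pieces of a value function?
- Which convex functions can be certified from few examples at all?

**Contributions.** We answer both questions for *saddle models*, which are concave in the objective and convex in the bounds. Measured in examples, learning all objectives together can be exponentially easier than learning one.

1. **A GVF Rigidity Theorem.** An explicit list of $m+n+1$ examples determines the GVF among all saddle models, stably under errors, and no shorter list does (Theorem 1). Without gradient labels, the right number is $mn+\Theta(m+n)$ (Theorem 2).
2. **An exact law for convex functions.** For any target and tolerance, the least number of examples is within one of the least size of an LP meeting that tolerance. For support functions, it equals the extension complexity plus one (Theorem 4).
3. **An unsupervised loss that certifies the error.** We bound the worst-case error by solving $2(m+n+1)$ convex problems (Theorem 5). This resolves both problems of [2] for saddle models. For the architecture of [2] itself, exponentially many constraints are necessary (Proposition 3).
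4. **A certificate for learned solvers.** A monotone model that returns prescribed solutions on $2(m+n)+1$ instances solves every instance within a prescribed radius. This count is also optimal (Theorem 8), and explicit feedforward networks pass the test to any accuracy (Theorem 9).

## 2 Preliminaries

Fix $A\in\mathbb R^{m\times n}$, with columns $a^i$ and rows $a_j$. Put $N=n+m$, and let $\rho$ be the largest of $1$ and the Euclidean norms of the rows and columns. Unlabeled norms are Euclidean. The GVF is

$$h_A(\gamma,\beta)=\min\{\gamma\cdot x\mid Ax\le\beta,\ x\ge0\}=\max\{\beta\cdot y\mid A^Ty\le\gamma,\ y\le0\}.$$

It is finite on $\mathcal C\times\mathcal B$, where $\mathcal C$ is the set of objectives with a feasible dual and $\mathcal B$ is the set of bounds with a feasible primal.

We encode an instance $(\gamma,\beta)$ together with a candidate solution $(x,y)$ by two vectors in $\mathbb R^N$:

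$$p=(x,\ \beta-Ax),\qquad d=(\gamma-A^Ty,\ -y).\tag{1}$$

The maps $(x,\beta)\mapsto p$ and $(y,\gamma)\mapsto d$ are linear bijections, and $p\cdot d=\gamma\cdot x-\beta\cdot y$. The candidate is optimal exactly when $p,d\ge0$ and $p\cdot d=0$. For $R>0$, define

$$\mathcal D_R=\{(\gamma,\beta)\mid \text{some optimal solution has }\|p\|_1\le R\text{ and }\|d\|_1\le R\}.$$

Optimal basic solutions are given by finitely many linear maps. Hence every bounded subset of $\mathcal C\times\mathcal B$ lies in some $\mathcal D_R$.

A **saddle model** is a real function $\eta(\gamma,\beta)$ on a product of convex sets that is concave in $\gamma$ and convex in $\beta$. It is *global* if its domain is $\mathbb R^n\times\mathbb R^m$. Two trainable families are:

- products $\Phi(\gamma)\cdot\Psi(\beta)$, with $\Phi$ nonnegative and concave and $\Psi$ nonnegative and convex;
- finite LP layers $h_{A'}(F(\gamma),G(\beta))$, with a learned matrix $A'$ and componentwise concave $F$ and $G$.

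An **example** is a tuple $(\gamma,\beta,v,x,y)$. A model **fits** it if $(\gamma,\beta)$ lies in the model's domain and, throughout that domain,

$$\eta(\gamma',\beta)\le v+x\cdot(\gamma'-\gamma),\qquad \eta(\gamma,\beta')\ge v+y\cdot(\beta'-\beta).\tag{2}$$

In words, $v$ is the model's value, $x$ is a supergradient in $\gamma$, and $y$ is a subgradient in $\beta$. A **solved instance** is an example in which $(x,y)$ is optimal and $v=h_A(\gamma,\beta)$. By weak duality, $h_A$ fits every solved instance.

## 3 Related Work

### 3.1 Guarantees for learned value functions

Input-convex networks [1] are a common model when the objective is fixed. Zhang, Chen and Zhang [20, Theorem 5.4] show that fitting values and gradients makes such a model correct on the convex hull of samples from one linear region. Their argument is the closest ancestor of ours, but it needs samples from every region that it certifies. Rosemberg et al. [14, Theorem 2] cover the convex hull of all samples. Their bound is its diameter times the largest dual norm, and does not vanish under perfect training.

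The constraints $\eta(\gamma,a^i)\le\gamma_i$, and their use to obtain an under-approximation, come from [2]. We pair them with their dual counterparts and use concavity to enforce each one for all objectives at once.

### 3.2 Verification of learned solvers

Worst-case guarantees for optimization proxies and first-order methods have been obtained by posing verification as a nonconvex optimization problem [5, 12]. A duality gap can instead certify one instance after it arrives [10]. Our certificate covers all of $\mathcal D_R$ in advance with $O(N)$ evaluations, in exchange for a shape constraint on the model. The architecture in Section 6.2 is a variant of the monotone feed-through networks of Wang, Dvijotham and Manchester [17].

### 3.3 Saddle functions, teaching, and extended formulations

The geometry behind (1) is classical. It appears in the theory of convex processes [13, §39] and of complementary cones [6]. The interpolant in Lemma 10 is of the kind used by Baucke, Downward and Zakeri [3]. For constructions of saddle models, see [16, 18].

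Teaching dimension was studied by Goldman and Kearns [8], and extension complexity by Yannakakis [19]. Hertrich and Loho [9] use extension complexity to bound the *size* of input-convex networks from below. To our knowledge, its identification with a number of training examples is new.

## 4 Training Sets That Determine a Value Function

### 4.1 Rigidity of the Generalized Value Function

Let $e_0=0$, and let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$. Under (1), let $(x^k,\beta^k)$ correspond to $p=Re_k$ and $(y^k,\gamma^k)$ to $d=Re_k$. Explicitly, with unit vectors of the appropriate dimensions:

| $k$ | $\beta^k$ | $x^k$ | $\gamma^k$ | $y^k$ |
|---|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ | $0$ |
| $i$, for $1\le i\le n$ | $Ra^i$ | $Re_i$ | $Re_i$ | $0$ |
| $n+j$, for $1\le j\le m$ | $Re_j$ | $0$ | $-Ra_j$ | $-Re_j$ |

Set $\mathcal C_R=\operatorname{conv}\{\gamma^k\}$ and $\mathcal B_R=\operatorname{conv}\{\beta^k\}$. Then $\mathcal D_R\subseteq\mathcal C_R\times\mathcal B_R\subseteq\mathcal C\times\mathcal B$. The **anchors** are the $N+1$ examples

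$$(\gamma^{k+1},\ \beta^k,\ \gamma^{k+1}\cdot x^k,\ x^k,\ y^{k+1}),\qquad k=0,\dots,N,$$

with indices modulo $N+1$. They are solved instances because $e_k\cdot e_{k+1}=0$. Writing them down requires no LP solver.

**Theorem 1. *(GVF Rigidity Theorem)*** *Let $\eta$ be a saddle model whose domain contains $\mathcal C_R\times\mathcal B_R$.*

1. *If $\eta$ fits the $m+n+1$ anchors, then $\eta=h_A$ on $\mathcal D_R$.*
2. *Suppose $\eta$ fits the anchors after each label $v$ is changed by at most $\delta_0$, and each label $x$ and $y$ by at most $\delta_1$ in norm. Then*
$$\sup_{\mathcal D_R}|\eta-h_A|\le\delta_0+2\rho R\,\delta_1.$$
3. *Suppose $A$ has no zero column. Then any $m+n$ or fewer solved instances are fitted by a global saddle model that differs from $h_A$ somewhere on $\mathcal D_R$.*

If $\eta$ is defined on $\mathcal C\times\mathcal B$ and is positively homogeneous in each argument, scaling extends part 1 to all of $\mathcal C\times\mathcal B$.

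The theorem holds because the pieces of the GVF share their corners. For a fixed objective, the dual polyhedron can have exponentially many vertices. Once the objective is free, the feasible pairs $(y,\gamma)$ form an orthant in the coordinates (1), and so do the feasible pairs $(x,\beta)$. One inequality for each ray of these orthants, and one for each apex, gives upper and lower bounds on $\eta$. Strong duality makes the bounds meet.

Gradient labels can be dropped at a polynomial cost.

**Theorem 2.** *Suppose $A$ has no zero row or column. There is an explicit set of at most $mn+4(m+n)+3$ points such that every saddle model on $\mathcal C_R\times\mathcal B_R$ that equals $h_A$ at these points equals $h_A$ on $\mathcal D_R$. No set of fewer than $(m+1)(n+1)$ points has this property.*

### 4.2 Why the Objectives Matter

Both concavity and the presence of extreme objectives among the anchors are essential. This is visible already for $A=-I_m$, where $h_A(\gamma,\beta)=\sum_i\gamma_i(-\beta_i)_+$.

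**Proposition 3.** *Let $A=-I_m$.*

1. *Given fewer than $2^m$ objectives, there is a Dual-Stack Model in the sense of [2], with $O(m)$ neurons and bounded weights, that equals $h_A$ near each of them for every $\beta$, yet equals $2h_A$ at some objective in $\{1,2\}^m$.*
2. *Given fewer than $\frac12e^{m/(128\kappa)}$ solved instances with objectives in $[1,\kappa]^m$, there is a saddle model on $\mathcal C\times\mathcal B$ that fits them all, yet satisfies $\eta(\mathbf 1,\beta)\le m/8$ and $h_A(\mathbf 1,\beta)\ge m/2$ for some $\beta\in\{\pm1\}^m$.*

### 4.3 The Exact Cost of Teaching a Convex Function

Theorem 1 suggests a way to learn any convex function: add auxiliary inputs, train on examples in the larger space, and freeze the auxiliary inputs afterwards. We now determine the power of this method over all possible auxiliary inputs and labels.

A **task** consists of a nonempty compact set $\Xi\subset\mathbb R^r$ and real functions $\underline f\le\overline f$ on $\Xi$. A function *solves* the task if it lies between them on $\Xi$.

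A **teaching set** is a nonempty finite list of examples, in any dimensions $n$ and $m$, together with a point $\gamma^*$ and an affine map $b$, such that:

- some global saddle model fits all the examples;
- for every such model $\eta$, the function $\xi\mapsto\eta(\gamma^*,b(\xi))$ solves the task.

The examples need not come from an LP. Let $\tau$ be the least size of a teaching set. Let $\ell$ be the least number of variables $\mu$ for which some function

$$\xi\mapsto\min\{c\cdot\mu\mid W\mu=b(\xi),\ \mu\ge0\},\qquad b\text{ affine},\tag{3}$$

solves the task. Either number is $\infty$ if no such object exists.

For convex bodies $P\subseteq Q$ with nonempty interior, write $\sigma_P(\xi)=\max_{y\in P}\xi\cdot y$. Let $\operatorname{xc}(P,Q)$ be the least number of inequalities defining a polyhedron that has an affine image between $P$ and $Q$. Equations are not counted. Thus $\operatorname{xc}(P,P)$ is the extension complexity of $P$.

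**Theorem 4. *(Teaching Theorem)*** *Every task satisfies $\ell\le\tau\le\ell+1$. For the task $\underline f=\sigma_P$, $\overline f=\sigma_Q$ on the unit ball,*

$$\tau=\operatorname{xc}(P,Q)+1.$$

*For this task, a teaching set with no concave inputs ($n=0$) has at least as many examples as the fewest vertices of a polytope between $P$ and $Q$.*

Concave auxiliary inputs therefore replace a count of vertices by a count of inequalities in the best lift. For instance:

- The norm $\|\xi\|_1$ on $\mathbb R^r$ needs at least $2^r$ examples for convex models, and at most $2r+1$ for saddle models.
- For $\varepsilon\le1/2$, the Euclidean norm can be taught within a factor $1+\varepsilon$ from $O(r\log(1/\varepsilon))$ examples, using the formulation of that size in [4].
- The maximum weight of a matching in the complete graph on $s$ vertices needs $2^{\Omega(s)}$ examples, whatever auxiliary inputs are used. This is because the matching polytope has extension complexity $2^{\Omega(s)}$ [15].

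Appendices A and B contain the proofs for this section.

## 5 Learning with a Certificate

### 5.1 An Unsupervised Loss

The anchors are typically degenerate LPs, so a model with accurate values may have other gradients there. The following loss involves no gradients. Define

$$\mathcal L^+(\eta)=\max_{0\le k\le N}\ \sup_{\gamma\in\mathcal C_R}\big[\eta(\gamma,\beta^k)-\gamma\cdot x^k\big],$$

$$\mathcal L^-(\eta)=\max_{0\le k\le N}\ \sup_{\beta\in\mathcal B_R}\big[y^k\cdot\beta-\eta(\gamma^k,\beta)\big].$$

Each of the $2N+2$ inner problems maximizes a concave function over the convex hull of $N+1$ given points.

**Theorem 5.** *For every saddle model whose domain contains $\mathcal C_R\times\mathcal B_R$, and for either choice of sign,*

$$\sup_{\mathcal D_R}\pm(\eta-h_A)\ \le\ \mathcal L^\pm(\eta)\ \le\ \sup_{\mathcal C_R\times\mathcal B_R}\pm(\eta-h_A).$$

*In particular, if $\hat\eta$ minimizes $\max\{\mathcal L^+,\mathcal L^-\}$ over any class $\mathcal F$ of such models, then*

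$$\sup_{\mathcal D_R}|\hat\eta-h_A|\le\inf_{\eta\in\mathcal F}\ \sup_{\mathcal C_R\times\mathcal B_R}|\eta-h_A|.$$

Both parts of the loss vanish at $h_A$, so there is no penalty coefficient to tune. Moreover, $\eta-\mathcal L^+(\eta)$ under-approximates $h_A$ on all of $\mathcal D_R$, including at objectives never seen in training.

Symmetry reduces the training set further.

**Corollary 6.** *Suppose a group of simultaneous row and column permutations preserves $A$, and has $o$ orbits in total on the rows and columns. Then $o+1$ solved instances determine $h_A$ on $\mathcal D_R$ among the invariant saddle models on $\mathcal C_R\times\mathcal B_R$.*

A transportation problem has three orbits: arcs, suppliers and customers. Thus *four* examples suffice at every problem size. This covers the second stage of the capacitated facility location model in [2].

### 5.2 A Guarantee for Two-Stage Problems

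Consider the problem

$$\mathrm{OPT}=\min_{\xi\in\chi}\ c\cdot\xi+\mathbb E_\omega\,h_A(\gamma_\omega,b_\omega(\xi)),$$

with finitely many scenarios $\omega$ and an arbitrary first-stage set $\chi$.

**Corollary 7.** *Suppose all the second-stage instances lie in $\mathcal D_R$. Replace $h_A$ by a model $\eta$ as in Theorem 5, and let $\hat\xi$ be optimal for the resulting problem, with value $V$. Then*

$$V-\mathcal L^+(\eta)\le\mathrm{OPT}\le\text{true cost of }\hat\xi\le V+\mathcal L^-(\eta).$$

The gap $\mathcal L^++\mathcal L^-$ is known before the scenarios or the first-stage problem are specified. Appendix A proves the results of this section.

## 6 Certifying Learned Solutions

### 6.1 Rigidity of the Solution Map

Many learned models predict solutions, and their outputs need not be gradients of any function. Rigidity persists in this setting. Write

$$q=(\gamma,\beta),\qquad z=(x,-y),\qquad w=q+Mz,\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.$$

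The entries of $(z,w)$ are those of $(p,d)$ in a different order. Optimality means $z,w\ge0$ and $z\cdot w=0$. Since $M$ is skew-symmetric, any two instance–candidate pairs satisfy

$$(z-z')\cdot(q-q')=(z-z')\cdot(w-w')=(p-p')\cdot(d-d').\tag{4}$$

This quantity is nonpositive when both candidates are optimal. Accordingly, we call $T:\mathbb R^N\to\mathbb R^N$ a **monotone model** if $(T(q)-T(q'))\cdot(q-q')\le0$ for all $q,q'$.

Choose radii $R_1,\dots,R_{2N}\ge4R$. Let $(z_0,w_0)=0$, and let $(z_k,w_k)$ be $R_k$ times the $k$-th unit vector of $\mathbb R^{2N}$. The **probes** are the instances $q_k=w_k-Mz_k$, with optimal solutions $z_k$. The probe error

$$\varepsilon(T)=\max_{0\le k,l\le2N}\,(T(q_k)-z_k)\cdot(q_l-q_k)\ \ge0$$

is computed from $2N+1$ forward passes.

**Theorem 8.** *Let $T$ be a monotone model, and put $\varepsilon=\varepsilon(T)$. On every instance in $\mathcal D_R$, its prediction $(x,y)$ violates each primal and dual constraint by at most $\varepsilon/(2R)$, and*

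$$|\gamma\cdot x-h_A(\gamma,\beta)|\le\tfrac32\varepsilon,\qquad|\beta\cdot y-h_A(\gamma,\beta)|\le\tfrac32\varepsilon.$$

*Conversely, suppose $A$ has no zero row or column. Given optimal solutions of at most $2N$ distinct instances, some monotone model returns all of them but fails to solve some instance in $\mathcal D_R$.*

### 6.2 A Network That Passes the Test

Take matrices $E_t$, maps $\Phi_t$ that are $1$-Lipschitz, a skew-symmetric matrix $S$, and $\alpha>0$. A **passive stack** is the feedforward map

$$u_0=0,\qquad v_t=u_{t-1}+E_tq,\qquad u_t=\Phi_t(v_t),\qquad T(q)=Sq-\alpha\sum_tE_t^T(u_{t-1}+v_t).$$

Assume that the probes are distinct. A suitable choice of radii ensures this whenever $A$ has no zero row or column. Put $\delta=\min_{k\ne l}\|q_k-q_l\|_\infty$ and $\bar R=\max_kR_k$.

**Theorem 9.** *Every passive stack is a monotone model. For each integer $D\ge1$, there is a passive stack with $O(N^2+ND)$ ReLU units and*

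$$\varepsilon(T)\le\frac{2\rho^2\bar R^4}{\delta^2D}.$$

For an integer matrix whose probes are distinct at the common radius $4R$, the bound is at most $32\rho^2R^2/D$.

The construction unrolls the classical Peaceman–Rachford iteration [11] from a warm start. Its weights may then be retrained or its blocks removed. As long as the result is a passive stack, $2N+1$ forward passes give a valid error bound on all of $\mathcal D_R$. Appendix C proves both theorems.

## 7 Conclusion

Letting the objective vary reduces the certification of an LP value function to $m+n+1$ examples. For general convex targets, LP size determines how far this approach can go.

We have not shown that accurate saddle models can be much smaller than the original LP, and we report no experiments. The certificate also asks for accuracy at extreme objectives, which Proposition 3 shows cannot be avoided in general. Finding small architectures that meet this demand is a natural next step.

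A second question concerns solution models. An accurate solver may choose other optimal solutions at the probes and so have a large probe error. A two-sided certificate for such models, like that of Theorem 5, remains open.

## A Complete Proofs of the Rigidity and Learning Results

We prove Theorem 5 first, since the other upper bounds use it.

### A.1 Proof of Theorem 5

Let $(\gamma,\beta)\in\mathcal D_R$, with an optimal solution $(x,y)$ satisfying $\|p\|_1,\|d\|_1\le R$. There are probability vectors $\mu,\lambda$ on $\{0,\dots,N\}$ with $p=\sum_k\mu_kRe_k$ and $d=\sum_k\lambda_kRe_k$. By linearity of (1),

$$(x,\beta)=\sum_k\mu_k(x^k,\beta^k),\qquad(y,\gamma)=\sum_k\lambda_k(y^k,\gamma^k).$$

Convexity in $\beta$ and concavity in $\gamma$ give

$$\eta(\gamma,\beta)\le\sum_k\mu_k\eta(\gamma,\beta^k)\le\gamma\cdot x+\mathcal L^+,$$

$$\eta(\gamma,\beta)\ge\sum_k\lambda_k\eta(\gamma^k,\beta)\ge\beta\cdot y-\mathcal L^-.$$

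Since $\gamma\cdot x=\beta\cdot y=h_A(\gamma,\beta)$, the left inequalities follow.

For the right inequalities, $x^k$ is primal feasible for $\beta^k$, and $y^k$ is dual feasible for $\gamma^k$. Hence $h_A(\gamma,\beta^k)\le\gamma\cdot x^k$ on $\mathcal C_R$, and $h_A(\gamma^k,\beta)\ge y^k\cdot\beta$ on $\mathcal B_R$. Substitute these into the definitions of $\mathcal L^\pm$.

The last statement follows by applying the left inequalities to $\hat\eta$ and the right ones to each $\eta\in\mathcal F$. □

### A.2 Lemma 10

The next lemma describes the largest values that a set of examples permits. Let $\Delta_K$ be the probability simplex in $\mathbb R^K$.

**Lemma 10.** *Suppose a saddle model $f$ fits the examples $(\gamma_l,\beta_l,v_l,x_l,y_l)$, $l=1,\dots,K$. Put $t_l(\gamma)=v_l+x_l\cdot(\gamma-\gamma_l)$ and*

$$U(\gamma,\beta)=\min\Big\{\sum_l\mu_lt_l(\gamma)\ \Big|\ \mu\in\Delta_K,\ \sum_l\mu_l\beta_l=\beta\Big\},\tag{5}$$

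*with $U=+\infty$ when the problem is infeasible. Then $U$ is a pointwise limit of global saddle models that fit all the examples.*

*Proof.* For $\Lambda\ge\max_l\|y_l\|$, define

$$U_\Lambda(\gamma,\beta)=\min_{\mu\in\Delta_K}\Big\{\sum_l\mu_lt_l(\gamma)+\Lambda\Big\|\beta-\sum_l\mu_l\beta_l\Big\|\Big\}.$$

This function is finite. It is concave in $\gamma$ as a minimum of affine functions. It is convex in $\beta$ as a partial minimum of a function that is jointly convex in $(\mu,\beta)$.

Taking $\mu$ to be the $k$-th unit vector gives $U_\Lambda(\gamma,\beta_k)\le t_k(\gamma)$, which is the first inequality of (2). Because $f$ fits examples $l$ and $k$,

$$t_l(\gamma_k)\ge f(\gamma_k,\beta_l)\ge v_k+y_k\cdot(\beta_l-\beta_k).$$

Averaging with weights $\mu_l$ and using $\Lambda\ge\|y_k\|$ gives $U_\Lambda(\gamma_k,\beta)\ge v_k+y_k\cdot(\beta-\beta_k)$. This is the second inequality of (2). Finally, $U_\Lambda\uparrow U$ as $\Lambda\to\infty$, by compactness of $\Delta_K$. □

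### A.3 Proof of Theorem 1

*Parts 1 and 2.* Both $\mathcal C_R$ and $\mathcal B_R$ have diameter at most $2\rho R$. Let $\hat v,\hat x,\hat y$ be the perturbed labels of anchor $k$, and put $\epsilon=\delta_0+2\rho R\delta_1$. The true value at this anchor is $\gamma^{k+1}\cdot x^k=y^{k+1}\cdot\beta^k$. So (2) gives, for $\gamma\in\mathcal C_R$ and $\beta\in\mathcal B_R$,

$$\eta(\gamma,\beta^k)\le\hat v+\hat x\cdot(\gamma-\gamma^{k+1})\le\gamma\cdot x^k+\epsilon,$$

$$\eta(\gamma^{k+1},\beta)\ge\hat v+\hat y\cdot(\beta-\beta^k)\ge y^{k+1}\cdot\beta-\epsilon.$$

Both $k$ and $k+1$ run over all indices, so $\mathcal L^\pm\le\epsilon$. Apply Theorem 5.

*Part 3.* Take solved instances with primal vectors $p_1,\dots,p_K\ge0$. Suppose every global saddle model fitting them equals $h_A$ on $\mathcal D_R$. Clearly $K\ge1$. Lemma 10 with $f=h_A$ shows that $U=h_A$ on $\mathcal D_R$. Here $t_l(\gamma)=\gamma\cdot x_l$.

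Fix $k\in\{0,\dots,N\}$. Choose $d\ge0$ with $\|d\|_1\le R$ that vanishes in coordinate $k$ and nowhere else; for $k=0$, take $d>0$. Let $\gamma$ be its objective under (1). Then $(\gamma,\beta^k)\in\mathcal D_R$.

Every optimal primal vector for this instance is orthogonal to $d$, and so is a multiple of $e_k$. Since $[A\ I]$ has no zero column, it must equal $Re_k$. A minimizer $\mu$ in (5) yields an optimal primal vector $\sum_l\mu_lp_l$. Therefore $\sum_l\mu_lp_l=Re_k$.

By nonnegativity, some $p_l$ is zero when $k=0$, and some $p_l$ is a positive multiple of $e_k$ when $k\ge1$. These $N+1$ vectors are distinct, so $K\ge N+1$. □

### A.4 Proof of Theorem 2

**Lemma 11.** *Let $\phi$ be concave on a convex set containing a full-dimensional simplex. If $\phi\ge0$ at the vertices of the simplex and $\phi=0$ at its barycenter, then $\phi\le0$ everywhere.*

*Proof.* By concavity, $\phi\ge0$ on the simplex. For any point $u$ of the domain, the barycenter can be written as $su+(1-s)u'$, with $0<s<1$ and $u'$ in the simplex. Hence $0\ge s\phi(u)+(1-s)\phi(u')\ge s\phi(u)$. □

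*Upper bound.* Let $G_0=\{0,Re_1,\dots,Re_n\}\subset\mathbb R^n$ and $H_0=\{0,Re_1,\dots,Re_m\}\subset\mathbb R^m$. A bar denotes a barycenter. Begin with the points

$$G_0\times H_0,\qquad\{\bar G_0\}\times H_0,\qquad G_0\times\{\bar H_0\}.$$

At all of them, $h_A=0$. Applying Lemma 11 to $\eta(\cdot,\beta)$ and to $-\eta(\gamma,\cdot)$ gives

$$\eta(\cdot,\beta)\le0\quad(\beta\in H_0),\qquad\eta(\gamma,\cdot)\ge0\quad(\gamma\in G_0).\tag{6}$$

For each column $i$, choose $j$ with $A_{ji}\ne0$. Obtain $G_i$ from $G_0$ by replacing $Re_i$ with $-Ra_j$. It spans a full-dimensional simplex. Every objective in this simplex has a dual vector $d\ge0$ with $d_i=0$, so $h_A(\gamma,Ra^i)=R\gamma_i$ there.

Add the points $(-Ra_j,Ra^i)$ and $(\bar G_i,Ra^i)$. The concave function $\gamma\mapsto\eta(\gamma,Ra^i)-R\gamma_i$ vanishes at both new objectives. By (6), it is nonnegative at the other vertices of $G_i$. Lemma 11 makes it nonpositive on $\mathcal C_R$.

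For each row $j$, choose $i$ with $A_{ji}\neq0$, and obtain $H_j$ from $H_0$ by replacing $Re_j$ with $Ra^i$. Add the points $(-Ra_j,Ra^i)$ and $(-Ra_j,\bar H_j)$. The same argument makes the concave function $\beta\mapsto-R\beta_j-\eta(-Ra_j,\beta)$ nonpositive on $\mathcal B_R$.

Together with (6), these inequalities give $\mathcal L^\pm\le0$, and Theorem 5 applies. The number of points is at most

$$(m+1)(n+1)+(N+2)+2N=mn+4N+3.$$

*Lower bound.* The functions that are affine in each argument form a space of dimension $(m+1)(n+1)$. Given fewer points, some nonzero function $g$ in this space vanishes at all of them. Then $h_A+g$ is a saddle model with the same values at these points. It differs from $h_A$ on $\mathcal D_R$, which contains the full-dimensional set $\operatorname{conv}G_0\times\operatorname{conv}H_0$. □

### A.5 Proof of Corollaries 6 and 7

For an invariant model, the $k$-th terms of $\mathcal L^+$ and $\mathcal L^-$ depend only on the orbit of $k$. Take $k_0=0$ and orbit representatives $k_1,\dots,k_o$. Use the solved instances with $p=Re_{k_s}$ and $d=Re_{k_{s+1}}$, with $s$ taken modulo $o+1$. As in A.3, fitting them makes every representative term nonpositive. Theorem 5 gives Corollary 6.

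For Corollary 7, Theorem 5 shows that at every first-stage point, the surrogate cost minus the true cost lies in $[-\mathcal L^-,\mathcal L^+]$. Minimizing over $\chi$ gives $V\le\mathrm{OPT}+\mathcal L^+$. Evaluating at $\hat\xi$ gives the last inequality. □

### A.6 Proof of Proposition 3

*Part 1.* The open $\ell_1$-balls of radius $1/2$ around the points of $\{1,2\}^m$ are disjoint. One of them, with center $\gamma^*$, therefore contains none of the given objectives. Take

$$\Psi(\beta)=(-\beta)_+,\qquad\Phi(\gamma)=\gamma+(1-3\|\gamma-\gamma^*\|_1)_+\,\gamma^*.$$

Then $\Phi(\gamma)\cdot\Psi(\beta)$ is a Dual-Stack Model with the stated properties.

*Part 2.* For $s\in\{\pm1\}^m$, define

$$\eta_s(\gamma,\beta)=\max\{\beta\cdot y\mid-\gamma\le y\le0,\ s\cdot y\le\tfrac18\mathbf 1\cdot\gamma\}.$$

This is a saddle model on $\mathbb R^m_+\times\mathbb R^m$, and $\eta_s\le h_A$. It fits a solved instance whenever that instance satisfies $s\cdot y\le\|\gamma\|_1/8$.

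Each given instance has $\|y\|^2\le\|\gamma\|^2\le\kappa\|\gamma\|_1$ and $\|\gamma\|_1\ge m$. For uniformly random $s$, Hoeffding's inequality bounds the probability that the condition fails by

$$\exp\!\big(-\|\gamma\|_1^2/(128\|\gamma\|^2)\big)\le e^{-m/(128\kappa)}.$$

So $\eta_s$ fits all the instances with probability greater than $1/2$. With probability at least $1/2$, the vector $s$ has at least $m/2$ negative entries. Choose $s$ with both properties. Then $\eta_s(\mathbf 1,s)\le m/8$ and $h_A(\mathbf 1,s)\ge m/2$. □

## B Complete Proof of the Teaching Theorem

### B.1 General Tasks

*The bound $\ell\le\tau$.* Take a teaching set of size $K$. Every model $U_\Lambda$ in Lemma 10 fits it, so the limit

$$g(\xi)=U(\gamma^*,b(\xi))\tag{7}$$

solves the task. By (5), $g$ has the form (3) with $K$ variables.

*The bound $\tau\le\ell+1$.* Take an LP (3) with $\ell$ variables that solves the task. It is feasible on $\Xi$, so deleting dependent rows of $W$ does not change its value there. After multiplying the equations by a basis inverse and permuting columns, we may assume $W=[A\ I]$ and $c=(c_1,c_2)$, with $m+n=\ell$. The value is then

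$$h_A(\gamma^*,b(\xi))+c_2\cdot b(\xi),\qquad\text{where }\gamma^*=c_1-A^Tc_2.$$

The set $\{\gamma^*\}\times b(\Xi)$ is a bounded subset of $\mathcal C\times\mathcal B$, so it lies in some $\mathcal D_R$. In each of the $\ell+1$ anchors, replace $v$ by $v+c_2\cdot\beta$ and $y$ by $y+c_2$.

A model $\eta$ fits the new examples exactly when $\eta-c_2\cdot\beta$ fits the anchors. Lemma 10 with $f=h_A$ shows that a global such model exists. By Theorem 1, every such model solves the task.

### B.2 Support Functions

*Upper bound.* Suppose $P\subseteq Z\subseteq Q$, where $Z$ is an affine image of a polyhedron defined by $s$ inequalities. After eliminating equations, write

$$Z=\{\Pi y+\pi_0\mid W^Ty\le c\},$$

where $W$ has $s$ columns. Since $Z$ has nonempty interior, $\Pi$ is onto. Translating $y$, we may therefore assume $\pi_0=0$. LP duality gives

$$\sigma_Z(\xi)=\min\{c\cdot\mu\mid W\mu=\Pi^T\xi,\ \mu\ge0\}.$$

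Thus $\ell\le s$, and B.1 yields $\tau\le\operatorname{xc}(P,Q)+1$.

*Lower bound.* Take a teaching set of size $K$, and write $b(\xi)=b_0+B\xi$. The function (7) satisfies $\sigma_P\le g\le\sigma_Q$ on the unit ball. Hence $g(0)=0$, and its directional derivative satisfies

$$\sigma_P\le g'(0;\cdot)\le\sigma_Q.$$

On the unit ball, LP duality gives

$$g(\xi)=\max_{\theta,y}\{\theta+y\cdot b(\xi)\mid\theta+y\cdot\beta_l\le t_l(\gamma^*),\ l=1,\dots,K\}.$$

Let $F$ be the optimal face at $\xi=0$. For a small enough perturbation of the objective, an LP with finite value attains its optimum on the original optimal face. Therefore

$$g'(0;\xi)=\max_{(\theta,y)\in F}y\cdot B\xi.$$

This is the support function of the polyhedron $Z=\{B^Ty\mid(\theta,y)\in F\}$, so $P\subseteq Z\subseteq Q$.

An optimal $\mu\in\Delta_K$ at $\xi=0$ has some $\mu_l>0$. By complementary slackness, the $l$-th inequality is an equation throughout $F$. So $F$ is described by equations and at most $K-1$ inequalities, and $\operatorname{xc}(P,Q)\le K-1$.

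*The case $n=0$.* The maximum of the $K$ affine functions $v_l+y_l\cdot(\beta-\beta_l)$ fits the examples whenever some convex model does. Its composition with $b$ therefore solves the task. The subdifferential of this composition at $0$ is a polytope with at most $K$ vertices. As above, it lies between $P$ and $Q$. □

## C Complete Proofs for Learned Solutions

### C.1 Proof of Theorem 8

*The certificate.* Let $q\in\mathcal D_R$, with an optimal pair $(z^*,w^*)$ whose vectors $p^*,d^*$ have $\ell_1$-norm at most $R$. Since $R_k\ge4R$, there is a probability vector $\lambda$ with $\lambda_0\ge1/2$ and

$$(z^*,w^*)=\sum_k\lambda_k(z_k,w_k),\qquad q=\sum_k\lambda_kq_k.$$

Put $z=T(q)$ and $w=q+Mz$. Using (4) and $z_k\cdot w_k=0$, define

$$\pi_k=(z-z_k)\cdot(q-q_k)=z\cdot w-z_k\cdot w-w_k\cdot z.$$

By monotonicity, and because $q$ lies in the convex hull of the probes,

$$\pi_k\le(T(q_k)-z_k)\cdot(q-q_k)\le\varepsilon.$$

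On the other hand, $z^*\cdot w^*=0$ and $M$ is skew-symmetric, so

$$\sum_k\lambda_k\pi_k=(z-z^*)\cdot(w-w^*)=(z-z^*)\cdot M(z-z^*)=0.$$

It follows that $\lambda_0\pi_0\ge-(1-\lambda_0)\varepsilon$. Hence $\pi_0=z\cdot w$ lies in $[-\varepsilon,\varepsilon]$.

For $k\ge1$, we now have

$$z_k\cdot w+w_k\cdot z=\pi_0-\pi_k\ge-2\varepsilon.$$

The left side is $R_k$ times one coordinate of $(z,w)$, and each coordinate occurs for some $k$. So every coordinate is at least $-\varepsilon/(2R)$. This proves the feasibility claim.

Let $(p,d)$ encode the prediction. Then

$$\gamma\cdot x-h_A=p\cdot d^*\ge-\varepsilon/2,\qquad h_A-\beta\cdot y=p^*\cdot d\ge-\varepsilon/2.$$

These two quantities sum to $\pi_0\le\varepsilon$, so each is at most $3\varepsilon/2$.

*The converse.* We use a standard consequence of the Debrunner–Flor theorem [7]: a monotone map on a finite subset of $\mathbb R^N$ extends to a monotone map on $\mathbb R^N$.

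Encode the given solutions as $(p_l,d_l)$. Suppose they force every monotone model to solve all of $\mathcal D_R$. For a basis $J$ of $[A\ I]$, put

$$O_J=\{(p,d)\ge0\mid p_k=0\text{ for }k\notin J,\ \ d_k=0\text{ for }k\in J\}.$$

The map $(p,d)\mapsto q$ is a bijection from the span of $O_J$ onto $\mathbb R^N$. Take $(p^*,d^*)$ in the relative interior of $O_J$ with $\|p^*\|_1,\|d^*\|_1<R$. Its instance is then an interior point of $\mathcal D_R$.

We claim that $(p^*,d^*)$ lies in the convex hull of the given solutions that belong to $O_J$. If not, separation gives a vector $(a,a')$ such that

$$a\cdot(d^*-d_l)+a'\cdot(p^*-p_l)<0$$

for all those solutions. The product $(p^*-p_l)\cdot(d^*-d_l)$ is zero for the given solutions in $O_J$ and strictly negative for the others. So for small $s>0$, the point $(p,d)=(p^*+sa,\ d^*+sa')$ satisfies

$$(p-p_l)\cdot(d-d_l)<0\quad\text{for every }l,$$

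and its instance is still interior to $\mathcal D_R$.

These conditions are open. After a small perturbation, we may also assume that $p\cdot d\ne0$ and that the instance differs from all the given ones. By (4), adding this nonoptimal prediction to the data preserves monotonicity. Extending to $\mathbb R^N$ gives a contradiction, which proves the claim.

The convex hull is closed, so it contains a neighborhood of the origin in $O_J$. The origin and the extreme rays are faces of $O_J$. Hence the given solutions include the origin and a nonzero point on each of these rays.

Since $A$ has no zero column, every index belongs to some basis. Since $A$ has no zero row, every index is omitted by some basis. Thus all $2N$ coordinate rays occur, and there are at least $2N+1$ given solutions. □

### C.2 Proof of Theorem 9

*Monotonicity.* Let $\Delta$ denote the difference between two runs of the stack. Since $E_t\Delta q=\Delta v_t-\Delta u_{t-1}$ and $S$ is skew-symmetric,

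$$\Delta q\cdot\Delta T=-\alpha\sum_t\big(\|\Delta v_t\|^2-\|\Delta u_{t-1}\|^2\big)\le-\alpha\sum_t\big(\|\Delta u_t\|^2-\|\Delta u_{t-1}\|^2\big)\le0.$$

The last sum telescopes, and $\Delta u_0=0$.

*Construction.* Define the warm start

$$g(q)=-\sum_k(z_k+w_k)\big(1-2\|q-q_k\|_\infty/\delta\big)_+.$$

It is computed by $O(N^2)$ ReLU units and satisfies $g(q_k)=-(z_k+w_k)$. The summands have disjoint open supports, so $g$ is $\Lambda$-Lipschitz with $\Lambda=2\bar R/\delta$. For the first block, take $E_1=\Lambda I$ and $\Phi_1(v)=g(v/\Lambda)$.

Since $M$ is skew-symmetric, $I\pm M$ are invertible and $C=(I+M)^{-1}(I-M)$ is orthogonal. For each of the next $D$ blocks, take

$$E=2(I-M)^{-1},\qquad\Phi(v)=-|Cv|,$$

with the absolute value applied coordinatewise. Each such block is $1$-Lipschitz and uses $2N$ ReLU units. Finally, set $S=(I-M^2)^{-1}M$, which is skew-symmetric, and $\alpha=1/(4D)$.

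*Probe error.* Fix a probe and drop its index, so that $q=w-Mz$. The first block outputs $u=-(z+w)$ and contributes $\Lambda^2q$ to the sum defining $T$. With $v=u+Eq$,

$$(I-M)v=-(I-M)(z+w)+2(w-Mz)=(I+M)(w-z).$$

Thus $Cv=w-z$. Because $z$ and $w$ are nonnegative with disjoint supports, $\Phi(v)=-(z+w)=u$. Every later block therefore sees the same state.

Using $u=-(I+M)z-q$, each of these $D$ blocks contributes

$$E^T(u+v)=4(I+M)^{-1}\big(-(I+M)z-q+(I-M)^{-1}q\big)=-4z+4Sq.$$

Consequently $T(q_k)=z_k-\Lambda^2q_k/(4D)$ at every probe. Since $\|q_k\|\le\rho\bar R$,

$$\varepsilon(T)\le\frac{\Lambda^2}{4D}\cdot2\rho^2\bar R^2=\frac{2\rho^2\bar R^4}{\delta^2D}.\qquad\square$$
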